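# Kernel MMD Below the Median Heuristic: Exact Power and Optimality Among All Kernels in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Maximum Mean Discrepancy (MMD) permutation test against *fair* alternatives, in which two fixed distributions are padded with independent noise up to dimension $d$. Reddi et al. [2014] showed in three examples that the population MMD decays polynomially or exponentially in $d$, depending on the bandwidth. We find the decay for general fair alternatives, and we determine the limiting power. Suppose the first differing moment has order $\ell$. The Gaussian kernel with the median heuristic then needs order $d^{\ell-1/2}$ samples. A bandwidth of order $d^{1/4}$, at which the MMD is exponentially small in $\sqrt d$, needs only order $d^{\ell/2}$. We prove that no kernel, bounded or not, improves the exponent $\ell/2$ over this class of alternatives. The lower bound extends to distance correlation.

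## 1 Introduction

In two-sample testing we observe samples from distributions $p$ and $q$ on $\mathbb R^d$ and must decide whether $p=q$. The MMD test of Gretton et al. [2012a] compares the averages of a kernel within and between the samples. Its bandwidth is usually set to the median distance between sample points. Distance correlation [Székely et al., 2007] and its kernel version, HSIC, are the corresponding tests of independence.

Reddi et al. [2014] proposed judging these tests against fair alternatives, whose KL divergence does not change with $d$. Their Theorems 2–4 compute or approximate the population MMD in three such examples. Since the MMD is exponentially small at small bandwidths, they argued for overestimating the bandwidth. Their evidence about power was experimental.

We ask which bandwidth, and more generally which kernel, needs the fewest samples. The population MMD turns out to be a poor guide. Beyond mean differences, the bandwidth that maximizes it loses a polynomial factor in sample size.

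## 2 Summary of Contributions

**Kernel MMD.** Theorem 1 gives the population MMD, with its exact constant, for general fair alternatives. It also finds the largest value that a translation invariant kernel can guarantee. Theorem 2, our main result, gives the limiting power of the permutation test for Gaussian bandwidths $\gamma\gtrsim d^{1/4}$ and Laplace bandwidths $\gamma\gtrsim d^{1/2}$. The sample size and dimension may grow at any relative rate.

The closest earlier work is Yan and Zhang [2023], who related detectable moments to the sample size when $\gamma\asymp\sqrt d$; see also Gao and Shao [2023]. At that one scale, Theorem 2 is a counterpart of their results for fair alternatives. Ramdas et al. [2015] found the power against mean differences for $\gamma\gg\sqrt d$. Huang et al. [2023] approximated general U-statistics by Gaussian quadratic forms and studied the effect of the bandwidth for Gaussian mean shifts.

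**Median Heuristic.** For the Gaussian kernel we obtain the following orders.

| Bandwidth $\gamma$ | Population $\mathrm{MMD}^2$ | Samples needed |
|---|---|---|
| $d^{1/4}$ | $e^{-\Theta(\sqrt d)}$ | $d^{\ell/2}$ |
| $d^{1/2}$ (median heuristic) | $d^{-\ell}$ | $d^{\ell-1/2}$ |
| $d^{1/2+\epsilon}$ | $d^{-\ell(1+2\epsilon)}$ | $d^{\ell-1/2+2\epsilon(\ell-1)}$ |

For $\ell\ge2$, the first row gains a factor $d^{(\ell-1)/2}$ over the scale analyzed by Yan and Zhang. It is attained for all $\ell$ at once by using the interquartile range of the squared distances in place of their median. The idea of weighing the MMD against its standard deviation appears in Gretton et al. [2012b], and Li and Yuan [2019] proved that shrinking bandwidths are optimal in fixed dimension.

**Arbitrary Kernels and Distance Correlation.** Theorem 3 shows that, against a class of alternatives containing every order $\ell$, no kernel has nontrivial power with $o(d^{\ell/2})$ samples. It bounds the rejection probability itself and assumes nothing about the kernel except measurability.

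The exponent is familiar from statistical query and low-degree bounds for non-Gaussian component analysis [Diakonikolas et al., 2017; Brennan et al., 2021]. Those bounds do not control the power of a thresholded statistic, a gap discussed by Hsieh et al. [2026]. For thresholded polynomials, Diakonikolas et al. [2025] proved a lower bound of nearly $d^{(\ell-1)/4}$; see also Wan et al. [2026]. They allow growing degree and more general alternatives, but do not cover arbitrary kernels.

**Scope.** We do not find the limiting power for $\gamma\ll d^{1/4}$, although Theorem 3 applies there. Optimality among kernels concerns the order of the sample size, not its constant.

## 3 The Power of MMD in High Dimensions

Given independent samples $x_1,\dots,x_n\sim p$ and $y_1,\dots,y_n\sim q$, the unbiased estimator of $\mathrm{MMD}^2(p,q)=\iint k\,d(p-q)\,d(p-q)$ is
$$\mathrm{MMD}_u^2=\frac1{n(n-1)}\sum_{i\ne j}\big[k(x_i,x_j)+k(y_i,y_j)\big]-\frac2{n^2}\sum_{i,j}k(x_i,y_j).$$
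The permutation p-value is the fraction of permutations of the pooled sample giving a statistic at least as large as the observed one. The test rejects when this fraction is at most a fixed $\alpha\in(0,1)$.

We treat the Gaussian and Laplace kernels together by writing
$$k(x,y)=\exp\Big(-\rho\sum_{j=1}^d c(x_j,y_j)\Big).$$
For the Gaussian kernel, $c(a,b)=(a-b)^2/2$ and $\rho=\gamma^{-2}$. For the Laplace kernel, $c(a,b)=|a-b|$ and $\rho=\gamma^{-1}$.

### 3.1 Fair Alternatives and Their MMD

Fix distributions $P\neq Q$ on $\mathbb R^r$ and a nondegenerate distribution $\nu$ on $\mathbb R$, all with finite moments of every order. Put
$$p=P\otimes\nu^{\otimes(d-r)},\qquad q=Q\otimes\nu^{\otimes(d-r)},\qquad \Delta=P-Q .$$
Then $KL(p,q)=KL(P,Q)$ for every $d$. We define the *order* $\ell$ of the alternative, and constants $A>0$ and $B$, as follows.

- **Gaussian kernel.** The order is the least degree of a monomial whose means under $P$ and $Q$ differ; we assume one exists. With $\Gamma(w)=\int\langle w,s\rangle^\ell d\Delta(s)$ and $Z\sim\mathcal N(0,I_r)$,
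$$A=\frac{\mathbb E\,\Gamma(Z)^2}{(\ell!)^2},\qquad B=\frac{(-1/2)^{\ell/2}}{(\ell/2)!}\int\|s\|^\ell d\Delta(s)\ \text{ for even }\ell,\qquad B=0\ \text{ for odd }\ell.$$
- **Laplace kernel.** The order is the least size of a set $J$ of coordinates whose marginal distribution functions $F_{P,J}$ and $F_{Q,J}$ differ. Here $A=2^\ell\sum_{|J|=\ell}\int_{\mathbb R^\ell}(F_{P,J}-F_{Q,J})^2$ and $B=0$.

Let $k_0$ be the kernel on the first $r$ coordinates. Write $f(s)=\int k_0(s,s')\,d\Delta(s')$ and $M=\int f\,d\Delta$.

**Lemma 1.** *We have $B^2\le A$. As $\rho\to0$, even through complex values with positive real part,*
$$M=A\rho^\ell+O(|\rho|^{\ell+1}),\qquad \|f-B\rho^{\ell/2}\|_{L^2(P+Q)}=O(|\rho|^{(\ell+1)/2}).$$

The noise enters through three numbers. For independent $X,Y\sim\nu$, set
$$c_0=\mathbb E\,c(X,Y),\qquad u=\operatorname{Var}\mathbb E[c(X,Y)\mid X],\qquad v=\operatorname{Var}c(X,Y)-2u .$$
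For the Gaussian kernel $v=(\operatorname{Var}X)^2$. For the Laplace kernel $v=4\iint\operatorname{Cov}(1_{X\le a},1_{X\le b})^2\,da\,db$. In both cases $v>0$.

For an orthogonal matrix $U$, let $p_U,q_U$ be the images of $p,q$ under $U$.

**Theorem 1.** *Let $d\to\infty$.*

*(a) If $d\rho^2$ is bounded, then*
$$\mathrm{MMD}^2(p,q)=(1+o(1))\,A\rho^\ell\exp\big(-c_0d\rho+(u+v/2)d\rho^2\big).$$

*(b) Let $\nu=\mathcal N(0,1)$, and take $\ell$ and $A$ as for the Gaussian kernel. Over all continuous, positive definite, translation invariant kernels with $k(x,x)=1$,*
$$\sup_k\,\inf_U\,\mathrm{MMD}_k^2(p_U,q_U)=(1+o(1))\,A\Big(\frac{\ell}{ed}\Big)^\ell .$$
*The Gaussian kernel with $\gamma^2=d/\ell$ attains this value asymptotically.*

So if the goal were a large MMD, no translation invariant kernel could beat a Gaussian kernel at the scale of the median heuristic.

### 3.2 Characterizing the Power

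Define
$$V(t)=e^{2ut}(e^{vt}-1),\qquad \kappa(t)=\frac{e^{ut}-1}{\sqrt{V(t)}},\qquad\kappa(0)=0 .$$

**Theorem 2.** *Let $n,d\to\infty$, and suppose that*
$$d\rho^2\to t\in[0,\infty),\qquad \eta_d:=\frac{n\rho^\ell}{2\sqrt{V(d\rho^2)}}\to\eta\in[0,\infty].$$
*With $\kappa=\kappa(t)$ and independent standard normals $Z_1,Z_2$, put*
$$W_\eta=A\eta+2B\sqrt{\eta\kappa}\,Z_1+\kappa(Z_1^2-1)+\sqrt2\,Z_2 .$$
*Let $w_\alpha$ be the upper $\alpha$-quantile of $W_0$. The power of the MMD permutation test converges to $\mathbb P(W_\eta>w_\alpha)$ if $\eta<\infty$, and to $1$ if $\eta=\infty$.*

*The same holds if the test uses any symmetric function $\hat\rho$ of the pooled sample with $\hat\rho/\rho\to1$ in probability.*

We can write $W_\eta=(\sqrt\kappa Z_1+B\sqrt\eta)^2-\kappa+(A-B^2)\eta+\sqrt2Z_2$. Hence the limiting power increases strictly from $\alpha$ to $1$ with $\eta$. When $t=0$, the power is
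$$\Phi\Big(-z_\alpha+\frac{A\,n\rho^{\ell-1}}{\sqrt{8vd}}\Big)+o(1),\tag{1}$$
where $\Phi$ is the standard normal distribution function and $z_\alpha$ its upper $\alpha$-quantile.

Say that a test has *threshold* $n^*$ if, as $n,d\to\infty$, its power tends to $\alpha$ when $n/n^*\to0$ and to $1$ when $n/n^*\to\infty$. Since $V(t)\asymp t$ on bounded intervals, Theorem 2 applied along subsequences gives
$$n^*=\sqrt d\,\rho^{1-\ell}\qquad\text{whenever }\rho=O(d^{-1/2}).\tag{2}$$
The factor $e^{-c_0d\rho}$ of Theorem 1 is absent from (2), because it shrinks the statistic and its critical value equally.

### 3.3 Example: Gaussian Kernel for Normal Distributions

Let $Q=\nu=\mathcal N(0,\sigma^2)$, so that $c_0=\sigma^2$, $u=\sigma^4/2$ and $v=\sigma^4$.

If $P=\mathcal N(\mu,\sigma^2)$, then $\ell=1$ and $A=\mu^2$. Formula (1) agrees with the power found by Ramdas et al. [2015].

If $P=\mathcal N(0,\sigma^2+\delta)$, we obtain the example in Theorem 3 of Reddi et al. [2014]. Here $\ell=2$, $A=3\delta^2/4$ and $B=-\delta/2$. The median heuristic gives $\gamma^2\sim2\sigma^2d$, and the power is
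$$\Phi\Big(-z_\alpha+\frac{3\delta^2n}{16\sqrt2\,\sigma^4d^{3/2}}\Big)+o(1).$$
It therefore needs order $d^{3/2}$ samples, while $\gamma=\sigma d^{1/4}$ needs order $d$.

### 3.4 Bandwidth Choice and the Median Heuristic

The following corollaries concern the Gaussian kernel and any fair alternative of order $\ell$. We write $\sigma^2$ for the variance of $\nu$. For deterministic bandwidths they follow directly from Theorem 1(a) and (2).

For data-driven bandwidths, let $z_1,\dots,z_{2n}$ be the pooled sample. By the central limit theorem, $(\|z_i-z_j\|^2-2\sigma^2d)/\sqrt d$ converges to $\mathcal N(0,8u+4v)$ for $i\ne j$. The empirical distribution function of these numbers has variance $O(1/n)$, since disjoint pairs are independent. So, in probability, the median squared distance is $(1+o(1))2\sigma^2d$, and the interquartile range divided by $\sqrt d$ tends to a positive constant. The last sentence of Theorem 2 applies to both choices.

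**Underestimated bandwidth.**

**Corollary 1.** *If $\gamma=\sigma d^{1/2-\epsilon}$ with $0<\epsilon\le1/4$, then $\mathrm{MMD}^2\asymp d^{-\ell(1-2\epsilon)}\exp(-d^{2\epsilon})$, and the threshold is $d^{\ell-1/2-2\epsilon(\ell-1)}$.*

For $\ell\ge2$, shrinking the bandwidth in this range reduces the MMD and also reduces the number of samples needed.

**The median heuristic and overestimated bandwidth.**

**Corollary 2.** *If $\gamma$ is the empirical median distance, the threshold is $d^{\ell-1/2}$. If $\gamma=\sigma d^{1/2+\epsilon}$ with $\epsilon>0$, it is $d^{\ell-1/2+2\epsilon(\ell-1)}$.*

Overestimation is thus harmless only for mean differences.

**The interquartile rule.**

**Corollary 3.** *If $\gamma^2$ is the interquartile range of the pooled squared distances, the threshold is $d^{\ell/2}$.*

This rule uses no knowledge of $\ell$, $P$, $Q$ or $\nu$.

### 3.5 Example: Laplace Kernel for Laplace Distributions

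Let $Q=\nu=\mathrm{Laplace}(0,\sigma)$ and $P=\mathrm{Laplace}(\mu,\sigma)$ with $\mu\neq0$, so that $\ell=1$. The Euclidean median distance has order $\sqrt d$, and at that scale $\mathrm{MMD}^2=e^{-\Theta(\sqrt d)}$. For this reason Reddi et al. [2014] preferred $\gamma\asymp d$. Equation (2) shows that the two choices need the same order of sample size.

**Corollary 4.** *For the Laplace kernel with $\gamma\gtrsim\sqrt d$ and any fair alternative of order $\ell$, the threshold is $\sqrt d\,\gamma^{\ell-1}$. In the example above it is $\sqrt d$, both for the Euclidean median heuristic and for $\gamma\asymp d$.*

## 4 The Power of Arbitrary Kernels and of Distance Correlation

From now on $\nu=\mathcal N(0,1)$, and order means moment order. A kernel that knows which coordinates carry the signal can ignore the noise. We therefore test $p_U$ against $q_U$ for an unknown Haar-distributed $U$. *Average power* means power averaged over $U$. The test of Corollary 3 is rotation invariant, so its threshold is $d^{\ell/2}$ for every $U$.

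A statistic has *arity $D$* if it is a sum of real measurable functions, each depending on at most $D$ observations. These functions may depend on $n,d,P,Q$, but not on $U$. The biased, unbiased and linear-time MMD statistics have arity 2 for every kernel, and so does the energy distance.

**Theorem 3.** *Suppose $P,Q$ have densities $L_P,L_Q$ with respect to $\mathcal N(0,I_r)$ and share its moments of degree less than $\ell$. Fix $D$, and let $d\to\infty$ with $n=o(d^{\ell/2})$. The average power is at most $\alpha+o(1)$ in each of the following cases.*

*(a) The functions $\log L_P$ and $\log L_Q$ are bounded, and the test is the permutation test of any statistic of arity $D$.*

*(b) We have $(P+Q)/2=\mathcal N(0,I_r)$, and each of the $2n$ observations is drawn from $p_U$ or $q_U$ according to an independent fair label in $\{\pm1\}$. The test permutes the labels in a statistic which, given the unlabelled data, is a polynomial of degree at most $D$ in the labels.*

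*(c) We have $\ell\le2$, the densities $L_P,L_Q$ are square integrable, and the test is any test of level $\alpha$.*

Part (b) allows the kernel to be chosen arbitrarily from the unlabelled data. Indeed, clearing the denominators of $\mathrm{MMD}_u^2$ multiplies it by a permutation invariant factor and leaves a polynomial of degree at most 4 in the labels. Part (c) is the classical second moment bound [Ingster and Suslina, 2003]. We include it because it covers the examples of Section 3.3, with $|\delta|<\sigma^2$.

Alternatives satisfying (a) and (b) exist for every order. Let $g_\ell$ be a small multiple of the $\ell$-th Legendre polynomial, restricted to $[-1,1]$ and divided by the standard normal density. Then $L_P=1+g_\ell$ and $L_Q=1-g_\ell$ have order exactly $\ell$. **Hence the Gaussian kernel with the interquartile rule attains the best exponent available to any kernel, for all $\ell$ simultaneously.**

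For $\ell\ge3$ this is a limitation of the tests and not of the data. The laws $P$ and $Q$ differ on some halfspace, and halfspaces in $\mathbb R^d$ have VC dimension $d+1$. A search over all halfspaces therefore succeeds once $n/d\to\infty$.

The same exponent governs independence testing. Let $(S_1,S_2)\in\mathbb R^{r_1+r_2}$ have standard normal marginals and a bounded log-density with respect to $\mathcal N(0,I_{r_1+r_2})$. Suppose its moments first differ from those of that law at degree $\ell$. For any $\ell\ge2$, the density $1+g_1(s_1)g_{\ell-1}(s_2)$ is an example. Pad $S_1$ and $S_2$ with standard normal noise to dimension $d$, and rotate them independently to obtain $(X,Y)$.

**Corollary 5.** *Given $n=o(d^{\ell/2})$ copies of $(X,Y)$, the permutation tests based on distance correlation, or on HSIC with any kernels fixed in advance, have average power at most $\alpha+o(1)$. If $n/d^{\ell/2}\to\infty$, a Gaussian kernel test with $\gamma\asymp d^{1/4}$ has power tending to $1$.*

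## 5 Conclusion

Against fair alternatives of order $\ell$, the unavoidable cost of dimension for kernel tests is $d^{\ell/2}$ samples. The Gaussian kernel attains it when its squared bandwidth follows the spread of the squared distances. Following their median maximizes the order of the MMD, but costs a further factor $d^{(\ell-1)/2}$. The best constant over all kernels remains open, as does Theorem 3(a) for unbounded log-densities.

# Appendix

## A Proof of Lemma 1

Write $k_0=e^{-\rho C}$ with $C(s,s')=\sum_{j\le r}c(s_j,s_j')$. For $\operatorname{Re}\rho\ge0$, the remainder after the Taylor terms of degree less than $j$ is at most $|\rho C|^j/j!$. All moments of $C$ are finite, so it suffices to identify the first Taylor coefficients of $f$ and $M$.

*Gaussian kernel.* The integral $\int\|s-s'\|^{2j}d\Delta(s')$ vanishes for $2j<\ell$ and equals $\int\|s'\|^\ell d\Delta(s')$ for $2j=\ell$. This gives the estimate for $f$, because $\lfloor\ell/2\rfloor+1\ge(\ell+1)/2$.

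For $j<\ell$, each monomial of $C^j$ has degree less than $\ell$ in $s$ or in $s'$, so it contributes nothing to $M$. For $j=\ell$, use $\|s-s'\|^{2\ell}=\mathbb E\langle Z,s-s'\rangle^{2\ell}/(2\ell-1)!!$. Only the middle binomial term survives integration. The coefficient of $\rho^\ell$ in $M$ is thus
$$\frac{\binom{2\ell}{\ell}}{2^\ell\,\ell!\,(2\ell-1)!!}\,\mathbb E\,\Gamma(Z)^2=A .$$

*Laplace kernel.* The measure $\Delta$ annihilates functions of fewer than $\ell$ coordinates. Hence $f=O(|\rho|^\ell)$ in $L^2$, and the expansion of $M$ begins with
$$(-\rho)^\ell\sum_{|J|=\ell}\iint\prod_{j\in J}|s_j-s_j'|\,d\Delta\,d\Delta .$$
Substitute $|x-y|=|x|+|y|-2\int\phi_a(x)\phi_a(y)\,da$, where $\phi_a(x)=1_{x\le a}-1_{0\le a}$. Only the product of the $\ell$ integral terms involves $\ell$ coordinates of both $s$ and $s'$. It contributes $(-2)^\ell\int(F_{P,J}-F_{Q,J})^2$, as required.

Finally, for real $\rho$ the function $f$ has norm $\sqrt M$ in the reproducing kernel Hilbert space of $k_0$, and $k_0(s,s)=1$. So $f^2\le M$. Letting $\rho\to0$ gives $B^2\le A$. □

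## B Proof of Theorem 1

(a) By independence, $\mathrm{MMD}^2=M\,(\mathbb Ee^{-\rho c})^{d-r}$. Also $\log\mathbb Ee^{-\rho c}=-c_0\rho+(u+v/2)\rho^2+O(\rho^3)$. Since $d\rho^3\to0$, Lemma 1 gives the claim.

(b) The Gaussian kernel is rotation invariant, so part (a) with $\rho=\ell/d$ and $c_0=1$ gives the lower bound.

For the upper bound, Bochner's theorem expresses $\mathrm{MMD}_k^2$ as an average, over frequencies, of the squared modulus of the difference of characteristic functions. Average also over Haar $U$. Let $\theta$ be the first $r$ coordinates of a uniform unit vector in $\mathbb R^d$. We obtain
$$\inf_U\mathrm{MMD}_k^2\le\sup_{R\ge0}\ \mathbb E\Big[|\hat\Delta(R\theta)|^2e^{-R^2(1-\|\theta\|^2)}\Big].$$
Fix $\epsilon\in(0,1)$. Since $\mathbb E\|\theta\|^j=O(d^{-j/2})$ for every $j$, and the integrand is at most 4, the event $\|\theta\|^2>\epsilon$ contributes $o(d^{-\ell})$. On its complement use the Taylor bound, valid for all $w$,
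$$|\hat\Delta(w)|^2\le\Gamma(w)^2/(\ell!)^2+O(\|w\|^{2\ell+1}+\|w\|^{2\ell+2}).$$
The remainder contributes $o(d^{-\ell})$ uniformly in $R$. By homogeneity,
$$\mathbb E\,\Gamma(\theta)^2=\frac{\mathbb E\,\Gamma(Z)^2}{d(d+2)\cdots(d+2\ell-2)}.$$
The main term is therefore at most
$$Ad^{-\ell}\sup_RR^{2\ell}e^{-(1-\epsilon)R^2}=A\Big(\frac{\ell}{(1-\epsilon)ed}\Big)^\ell.$$
Let $\epsilon\to0$. □

## C The Noise Coordinates

Assume the conditions of Theorem 2, and put $m=d-r$ and $N=2n$. Let $\chi=e^{-\rho c}/\mathbb Ee^{-\rho c}$. For independent $\xi,\xi'\sim\nu^{\otimes m}$, let $h(\xi,\xi')$ be the product of $\chi$ over the $m$ coordinates, so that $\mathbb Eh=1$. Define
$$w(\xi)=\mathbb E[h\mid\xi],\qquad\omega=w-1,\qquad g(\xi,\xi')=h(\xi,\xi')-w(\xi)w(\xi').$$
Then $\mathbb E\omega=0$ and $\mathbb E[g\mid\xi]=0$. Put $\lambda=\mathbb E\omega^2$ and $\tau^2=\mathbb Eg^2$. Let $H$ and $G$ be the operators on $L^2(\nu^{\otimes m})$ with kernels $h$ and $g$.

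**Proposition 1.**

*(i) $\tau^2\sim V(d\rho^2)\asymp d\rho^2$, $\lambda=O(\tau^2)$ and $\lambda/\tau\to\kappa$.*

*(ii) The $L^4$ norms of $h-1$, $\omega$ and $g$ are $O(\tau)$.*

*(iii) $\|G\|_{\rm op}=O(\rho)$.*

*Proof.* (i) In every $L^j$ with $j<\infty$ we have $\chi-1=-\rho(c-c_0)+O(\rho^2)$. Its Hoeffding decomposition $\chi=1+a(x)+a(y)+b(x,y)$ therefore satisfies
$$\mathbb Ea^2=u\rho^2+O(\rho^3),\qquad \mathbb Eb^2=v\rho^2+O(\rho^3).$$
The function $w$ is the product of $1+a$ over the coordinates. Hence $\lambda=(1+\mathbb Ea^2)^m-1$ and
$$\tau^2=(1+2\mathbb Ea^2+\mathbb Eb^2)^m-2\big(1+2\mathbb Ea^2+\mathbb E[b(X,Y)a(X)a(Y)]\big)^m+(1+\mathbb Ea^2)^{2m}.$$
The triple product has mean $O(\rho^3)$. For fixed $x$, we have $(1+x\rho^2+O(\rho^3))^m=e^{xd\rho^2}+o(d\rho^2)$. Thus
$$\tau^2=V(d\rho^2)+o(d\rho^2),\qquad \lambda=e^{ud\rho^2}-1+o(d\rho^2).$$
Since $v>0$, (i) follows.

(ii) Let $\chi_j$ be the factor of $h$ from coordinate $j$. Then $h-1=\sum_j\chi_1\cdots\chi_{j-1}(\chi_j-1)$ is a sum of martingale differences. Each has $L^4$ norm $O(\rho)$, because $\mathbb E\chi^4=1+O(\rho^2)$ and $m\rho^2$ is bounded. The Burkholder and Minkowski inequalities give $\|h-1\|_4^2=O(m\rho^2)$. Jensen's inequality gives the bound for $\omega$. The bound for $g$ follows from
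$$g=(h-1)-\omega(\xi)-\omega(\xi')-\omega(\xi)\omega(\xi').$$

(iii) Let $\mu_1\ge\mu_2\ge\dots\ge0$ be the eigenvalues of the kernel $\chi$ on $L^2(\nu)$. We have $\mu_1\ge\mathbb E\chi=1$ and $\sum\mu_j^2=1+O(\rho^2)$. So the largest eigenvalue of $H$ is $\mu_1^m=O(1)$, and all its other eigenvalues are at most $\mu_1^{m-1}\mu_2=O(\rho)$.

Let $\psi$ be a top unit eigenfunction of $H$. Since $1=\langle1,H1\rangle\le\mu_1^m\langle1,\psi\rangle^2+O(\rho)$, the number $|\langle1,\psi\rangle|$ is bounded away from zero. Since $w=H1$, every unit vector $\phi$ satisfies
$$\langle\phi,G\phi\rangle=\min_{x\in\mathbb R}\langle\phi-x,H(\phi-x)\rangle\ge0 .$$
Choose $x=\langle\phi,\psi\rangle/\langle1,\psi\rangle$. Then $\phi-x$ is orthogonal to $\psi$ and has norm $O(1)$, so $\langle\phi,G\phi\rangle=O(\rho)$. □

Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$, and write $\omega_i=\omega(\xi_i)$ and $g_{ij}=g(\xi_i,\xi_j)$. For $e\in\{\pm1\}^N$ put
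$$Y(e)=\frac1{\sqrt{N\tau}}\sum_ie_i\omega_i,\qquad X(e)=\frac{\sqrt2}{N\tau}\sum_{j<i}e_ie_jg_{ij}.$$

**Proposition 2.** *If $e,e'$ are deterministic and $\langle e,e'\rangle=o(N)$, then $(Y(e),X(e),Y(e'),X(e'))$ converges in law to four independent centered normals with variances $\kappa,1,\kappa,1$. The convergence of $(Y(e),X(e))$ alone holds for every sequence $e$.*

*Proof.* We use the martingale method of Hall [1984]. A linear combination with coefficients $(a,b,a',b')$ is the sum of the martingale differences
$$D_i=\frac{a_i\omega_i}{\sqrt{N\tau}}+\frac{\sqrt2}{N\tau}\sum_{j<i}b_{ij}g_{ij},\qquad a_i=ae_i+a'e_i',\quad b_{ij}=be_ie_j+b'e_i'e_j'.$$
Given $\xi_i$, the inner sum has independent centered terms, so its fourth moment is $O(N^2\mathbb Eg^4)$. Proposition 1(ii) gives $\sum_i\mathbb ED_i^4=O(1/N)$.

Let $g_2(x,y)=\mathbb E[g(x,\xi)g(y,\xi)]$. The sum of the conditional variances is
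$$\frac{\lambda}{N\tau}\sum_ia_i^2+\frac{2\sqrt2}{(N\tau)^{3/2}}\sum_{j<i}a_ib_{ij}(G\omega)(\xi_j)+\frac2{(N\tau)^2}\sum_i\sum_{j,l<i}b_{ij}b_{il}\,g_2(\xi_j,\xi_l).$$

- The first term tends to $\kappa(a^2+a'^2)$.
- The second is centered, with variance $O(\|G\|_{\rm op}^2\lambda/\tau^3)=o(1)$.
- In the third, the part with $j=l$ has mean $2N^{-2}\sum_{j<i}b_{ij}^2\to b^2+b'^2$ and variance $O(1/N)$.
- The part with $j\ne l$ is centered, and distinct unordered pairs are uncorrelated. Since $\mathbb Eg_2(\xi,\xi')^2=\operatorname{tr}G^4\le\|G\|_{\rm op}^2\tau^2$, its variance is $O(\rho^2/\tau^2)=O(1/d)$.

So Lyapunov's condition holds, and the conditional variances sum to $\kappa(a^2+a'^2)+b^2+b'^2+o_P(1)$. These two conditions imply convergence to the centered normal law with that variance [Hall and Heyde, 1980, Corollary 3.1]. For the last assertion take $a'=b'=0$. □

## D Proof of Theorem 2

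Write the pooled observations as $(s_i,\xi_i)$ with $s_i\in\mathbb R^r$. Let $e^0$ be the true labels, with $+1$ for $p$. For a labelling $e$ with $\sum e_i=0$, put
$$S(e)=\sum_{i\ne j}b_{ij}\,k_0(s_i,s_j)\,h(\xi_i,\xi_j),\qquad b_{ij}=e_ie_j+\frac1{N-1}.$$
This is the relabelled $\mathrm{MMD}_u^2$ times a positive factor that does not depend on $e$, so it defines the same test.

Let $\theta=\langle e,e^0\rangle/N$. The rows of $(b_{ij})_{i\neq j}$ sum to zero, and $s_j$ has law $(P+Q)/2+e_j^0\Delta/2$. Therefore
$$\sum_{j\ne i}b_{ij}\,\mathbb Ek_0(s,s_j)=\beta_if(s),\qquad\beta_i=n\theta e_i-\frac{n}{N-1}e_i^0.\tag{3}$$

**Step 1: expansion.** Split $S=S_1+S_2+S_3$ according to
$$h(\xi_i,\xi_j)=1+(\omega_i+\omega_j)+(\omega_i\omega_j+g_{ij}).$$
We use Lemma 1 and the bound $\mathbb E|1-k_0(s_i,s_j)|^2=O(\rho^2)$. All estimates are uniform in $e$.

By (3), $\mathbb ES_1=\sum_i\beta_i\mathbb Ef(s_i)=n^2\theta^2M+O(nM)$. The linear part of the Hoeffding decomposition of $S_1$ is $2\sum_i\beta_i(f(s_i)-\mathbb Ef(s_i))$. Its degenerate part has variance $O(N^2\rho^2)$. Hence
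$$\|S_1-n^2\theta^2M\|_2^2=O(N^2\rho^2+\theta^2N^3\rho^{\ell+1}).\tag{4}$$

Next, $S_2=2\sum_i\omega_iR_i$ with $R_i=\sum_{j\ne i}b_{ij}k_0(s_i,s_j)$. Conditioning on $s_i$ and using (3),
$$\|R_i-n\theta e_iB\rho^{\ell/2}\|_2^2=O(N\rho^2+\theta^2N^2\rho^{\ell+1}+\rho).$$
The $\omega_i$ are centered, independent, and independent of all $s_j$. Thus
$$\Big\|S_2-2n\theta B\rho^{\ell/2}\sum_ie_i\omega_i\Big\|_2^2=N\tau^2\,O(N\rho^2+\theta^2N^2\rho^{\ell+1}+\rho).\tag{5}$$

The variables $\omega_i\omega_j+g_{ij}$ are centered, uncorrelated over unordered pairs, and have variance $O(\tau^2)$. Conditioning on the $s_j$ gives
$$\Big\|S_3-\sum_{i\ne j}e_ie_j(\omega_i\omega_j+g_{ij})\Big\|_2^2=N^2\tau^2\,O(\rho^2+N^{-2}).\tag{6}$$

Now $\sum_{i\ne j}e_ie_j\omega_i\omega_j=N\tau Y(e)^2-\sum_i\omega_i^2$, and $\|\sum_i\omega_i^2-N\lambda\|_2=O(\sqrt N\tau^2)$. Also $n\rho^\ell\sim2\tau\eta_d$, $\rho/\tau=O(d^{-1/2})$ and $\tau=O(1)$. Combining (4)–(6),
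$$\frac{S(e)}{N\tau}=A\theta^2\eta_d+2B\theta\sqrt{\eta_d}\,Y(e)+Y(e)^2-\kappa+\sqrt2X(e)+o_{L^2}(1+\theta^2\eta_d).\tag{7}$$

**Step 2: the observed statistic.** For $e=e^0$ we have $\theta=1$. By Proposition 2, (7) converges in law to $W_\eta$ if $\eta<\infty$. It tends to $+\infty$ in probability if $\eta=\infty$.

**Step 3: the permutation distribution.** We follow Hoeffding [1952]. Let $e,e'$ be independent uniform balanced labellings. Then $\mathbb E\theta^2=1/(N-1)$, so
$$\mathbb E\,\theta^2\eta_d=O(\rho^\ell/\tau)\to0,$$
whatever the value of $\eta$. Also $\langle e,e'\rangle/N\to0$ in probability. Apply Proposition 2 conditionally on the labellings. By (7), $(S(e),S(e'))/(N\tau)$ converges to two independent copies of $W_0$.

Let $F_0$ be the distribution function of $W_0$, which is continuous and strictly increasing. At each $x$, the permutation distribution function has mean tending to $F_0(x)$ and second moment tending to $F_0(x)^2$. It therefore converges to $F_0$ in probability, and the convergence is uniform by monotonicity. The p-value is thus $1-F_0(S(e^0)/(N\tau))+o_P(1)$. Step 2 now proves the theorem for deterministic $\rho$.

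**Step 4: data-driven bandwidths.** Let $S_\zeta(e)$ be $S(e)$ with $\rho$ replaced by a complex number $\zeta$. For large $d$ it is holomorphic near the disc $|\zeta-\rho|\le\rho/2$. On this disc Lemma 1 applies, $|k_0|\le1$, and
$$\mathbb E|h-1|^2=(1+\mathbb E|\chi-1|^2)^m-1=O(\tau^2).$$
The Hoeffding projections $\omega_i$ and $\omega_i\omega_j+g_{ij}$ of $h$ therefore still have second absolute moments $O(\tau^2)$. No other bounds on the noise were used in (4)–(6). Those estimates consequently give
$$\|S_\zeta(e)\|_2=O\big(N\tau(1+\theta^2\eta_d)\big)$$
uniformly on the disc.

When $|\hat\rho-\rho|\le\rho/4$, Cauchy's formula bounds $|S_{\hat\rho}(e)-S_\rho(e)|$ by $4|\hat\rho/\rho-1|$ times the average of $|S_\zeta(e)|$ over the boundary circle. So (7) holds for $S_{\hat\rho}$ with an $o_P(1+\theta^2\eta_d)$ error. Since $\hat\rho$ is unchanged by relabelling, Steps 2 and 3 apply as before. □

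## E Threshold Functions of Almost Independent Bits

For a distribution $\pi$ on a cube $\{\pm1\}^m$, write $\hat\pi(S)=\mathbb E_\pi\prod_{i\in S}x_i$. Call $\pi$ *$k$-wise uniform* if $\hat\pi(S)=0$ for $1\le|S|\le k$. Expectations without a subscript are uniform. For a multilinear polynomial $F$, the influence of bit $i$ is $\mathbb E(\partial_iF)^2$.

We use three known facts about polynomials $F$ of degree at most $D$.

- **(F1)** Bonami's inequality: $\mathbb EF^4\le9^D(\mathbb EF^2)^2$ on the cube. By Hölder's inequality it implies $\|F\|_2\le3^D\|F\|_1$.
- **(F2)** If $F$ has variance 1 on the cube and all influences at most $\delta$, then $\mathbb P(|F|\le a)\le C_D(\delta^{1/(8D)}+a^{1/D})$. This combines Mossel et al. [2010, Theorem 2.1] with Carbery and Wright [2001, Theorem 8].
- **(F3)** For every $D$ and $\delta>0$ there is $k$ with the following property. The distribution function of $F$ under any $k$-wise independent standard normal inputs is uniformly within $\delta$ of that under independent ones [Kane, 2011, Theorem 1].

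The next proposition is a tool assembled from known ideas. Bounded independence for degree 2 on the cube is due to Diakonikolas et al. [2010a]. Step 2 below is the regularity argument of Diakonikolas et al. [2010b]. Step 4 follows Bazzi [2009] and O'Donnell and Zhao [2018].

**Proposition 3.** *For all $D,K$ and $\epsilon\in(0,1)$ there is $k$, independent of $m$, with the following property. Let $\phi$ be a $\{0,1\}$-valued function of $K$ indicators $1\{F_j>0\}$ with $\deg F_j\le D$. Then every distribution $\pi$ satisfies*
$$\mathbb E_\pi\phi\le\mathbb E\phi+\epsilon+2\cdot3^k\Big(\sum_{1\le|S|\le k}\hat\pi(S)^2\Big)^{1/2}.$$

*Proof.* In Steps 1–3, $\pi$ is $k$-wise uniform and $\delta>0$ is small.

**Step 1: small influences.** Let $F$ be multilinear with variance 1 and influences at most $\delta$. Draw $x\sim\pi$, and put $X_i=x_i|Z_i|$ with independent standard normals $Z_i$. The $X_i$ are $k$-wise independent standard normals.

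Let $\psi$ be a truncation of the Hermite series of the sign function with squared $L^2$ error $\delta'\le\delta$. Then $\mathbb E\psi(Z_1)=0$, and both $\mathbb E\psi(Z_1)^2$ and $\mathbb E[\psi(Z_1)\operatorname{sign}Z_1]$ equal $1-\delta'$. Put $\tilde F(X)=F(\psi(X_1),\dots,\psi(X_m))$. For $k\ge2D$,
$$\mathbb E_\pi\big(F(x)-\tilde F(X)\big)^2=\sum_S\hat F(S)^2\big(1-(1-\delta')^{|S|}\big)\le D\delta,$$
and the same holds for uniform $x$.

The degree of $\tilde F$ is bounded in terms of $D$ and $\delta$. For large $k$, (F3) and Chebyshev's inequality give
$$|\pi(F>0)-\mathbb P(F>0)|\le\mathbb P(|F|\le2\delta^{1/3})+\delta+2D\delta^{1/3}.$$
By (F2), this tends to zero with $\delta$.

**Step 2: one arbitrary polynomial.** Call $F$ *good* if its influences are at most $\delta\operatorname{Var}F$, or if $\operatorname{Var}F\le\delta(\mathbb EF)^2$. Constants are good and cause no error. Step 1 handles the first type. For the second type, Chebyshev's inequality shows that $F$ has the sign of its mean with probability at least $1-\delta$ under both distributions.

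We claim that fixing a bounded number of bits uniformly at random makes $F$ good with probability at least $9^{-D}/8$. Normalize $\operatorname{Var}F=1$. Order the influences as $I_1\ge I_2\ge\cdots$, padded with zeros, and put $T_j=\sum_{i>j}I_i$. Then $T_0\le D$. Choose $b$ small and then $L$ large, depending only on $D$ and $\delta$.

Suppose first that $I_{j+1}\le bT_j$ for some $j<L$, and fix the first $j$ bits. If $T_j=0$, the result is constant. Otherwise, the remaining influences $I_i'$ satisfy $\mathbb EI_i'=I_i$, and $\mathbb EI_i'^2\le9^DI_i^2$ by Jensen's inequality and (F1). By the Paley–Zygmund inequality, $\sum_iI_i'\ge T_j/2$ with probability at least $9^{-D}/4$. On that event the remaining variance is at least $T_j/(2D)$. Since $\mathbb E\max_iI_i'^2\le9^DbT_j^2$, Markov's inequality proves the claim for small $b$.

If there is no such $j$, then $T_L\le D(1-b)^L$, and we fix the first $L$ bits. The remaining variance has expectation at most $T_L$. The conditional mean has second moment at least $1-T_L\ge1/2$. By (F1) and Paley–Zygmund, its square is at least $1/4$ with probability at least $9^{-D}/4$. Markov's inequality proves the claim for large $L$.

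Iterating the claim gives a decision tree of depth at most some $L'=L'(D,\delta)$, whose leaf is good with probability at least $1-\delta$. If $k\ge L'$, each leaf has the same probability under $\pi$ as under the uniform law. Given the leaf, the remaining bits are $(k-L')$-wise uniform. Hence $|\pi(F>0)-\mathbb P(F>0)|$ tends to zero as $k\to\infty$, uniformly over $m$, $\pi$ and $F$ of degree at most $D$.

**Step 3: several polynomials.** Subtract a small positive constant from each $F_j$, so that it has no zeros on the cube and its indicator is unchanged. Then $\phi$ is a linear combination of the $2^K$ functions $\operatorname{sign}\prod_{j\in J}F_j$, with coefficients at most 1 in absolute value. Apply Step 2 with degree $KD$. We obtain $k$ such that $\mathbb E_\pi\phi\le\mathbb E\phi+\epsilon$ for all $k$-wise uniform $\pi$.

**Step 4: arbitrary $\pi$.** By linear programming duality, Step 3 yields a polynomial $F\ge\phi$ of degree at most $k$ with $\mathbb EF\le\mathbb E\phi+\epsilon$. Since $F\ge0$, (F1) gives $\|F\|_2\le2\cdot3^k$. Finally,
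$$\mathbb E_\pi\phi\le\mathbb EF+\sum_{1\le|S|\le k}\hat F(S)\hat\pi(S),$$
and the Cauchy–Schwarz inequality finishes the proof. □

## F Proof of Theorem 3

Let $U_r$ be the first $r$ columns of $U$. Then $p_U$ has density $L_P(U_r^\top z)$ with respect to $\mathcal N(0,I_d)$, and similarly for $q_U$.

Let $U'$ be an independent copy of $U$, and put $R=\|U_r^\top U_r'\|_{\rm op}$. Each entry of $U_r^\top U_r'$ is distributed as a coordinate of a uniform unit vector. So $\sqrt d\,R$ is sub-Gaussian uniformly in $d$.

Let $\psi\in L^2(\mathcal N(0,I_r))$ be orthogonal to all polynomials of degree less than $\ell$. For $Z\sim\mathcal N(0,I_d)$,
$$\big|\mathbb E_Z\,\psi(U_r^\top Z)\,\psi(U_r'^\top Z)\big|\le R^\ell\|\psi\|_2^2.\tag{8}$$
Indeed, Hermite components of different degrees are uncorrelated, and those of degree $j$ are paired through $(U_r^\top U_r')^{\otimes j}$. By the moment assumption, (8) applies to $L_P-1$ and $L_Q-1$.

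**Part (a).** We generate the data from Gaussian candidates that are independent of $U$, using a bounded number of bits per observation. Given the candidates, any statistic of bounded arity is a polynomial of bounded degree in these bits.

*Generating the data.* Suppose $C^{-1}\le L_P,L_Q\le C$ with $C\ge2$. Choose integers $a$ and $J$ such that
$$2^a\ge2C,\qquad \delta:=(1-2^{-a})^J\le C^{-1}.$$
Let $L_i\in\{L_P,L_Q\}$ be the density belonging to observation $i$. Put $\tilde L_i=(L_i-\delta)/(1-\delta)$, which is a density with values in $[0,2^a]$.

Draw an array $\mathbf Z=(Z_{ij})$ of independent $\mathcal N(0,I_d)$ vectors, for $1\le i\le2n$ and $0\le j\le J$, independently of $U$. Given $(\mathbf Z,U)$, independently assign a word in $\{\pm1\}^a$ to each cell $(i,j)$ with $j\ge1$. The word is all ones with probability $2^{-a}\tilde L_i(U_r^\top Z_{ij})$. Otherwise it is uniform over the other words. Let $z_i=Z_{ij}$ for the first $j$ whose word is all ones, and let $z_i=Z_{i0}$ if there is none.

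This is rejection sampling stopped after $J$ attempts. Given $U$, the $z_i$ are independent with densities $(1-\delta)\tilde L_i+\delta=L_i$, evaluated at $U_r^\top z$. So they have exactly the law of the alternative. If all bits are instead uniform and independent of $\mathbf Z$, the $z_i$ are i.i.d. $\mathcal N(0,I_d)$. Write $\mathbb P_1$ and $\mathbb P_0$ for these two experiments.

*The bits are almost independent.* Let $\pi_{\mathbf Z}$ be the law of the bits given $\mathbf Z$ under $\mathbb P_1$. Given $(\mathbf Z,U)$, the product of any nonempty set of bits in cell $(i,j)$ has mean $\psi_i(U_r^\top Z_{ij})$, where
$$\psi_i=\frac{\tilde L_i-1}{2^a-1}=\frac{L_i-1}{(1-\delta)(2^a-1)}.$$
So $\hat\pi_{\mathbf Z}(S)=\mathbb E_U\prod\psi_i(U_r^\top Z_{ij})$, with the product over the cells that $S$ meets.

Suppose $S$ meets $s$ cells. Square this identity using the copy $U'$, and apply (8) in each cell. This gives
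$$\mathbb E\,\hat\pi_{\mathbf Z}(S)^2=O(\mathbb ER^{\ell s})=O(d^{-\ell s/2}).$$
At most $(2nJ2^a)^s$ sets meet exactly $s$ cells. Hence, for every fixed $k$,
$$\mathbb E\sum_{1\le|S|\le k}\hat\pi_{\mathbf Z}(S)^2=\sum_{s=1}^kO\big((nd^{-\ell/2})^s\big)\longrightarrow0.\tag{9}$$

*The permutation test.* Let $T$ be the statistic and $\mathsf p$ its p-value. Fix $\epsilon\in(0,1)$ and an integer $K\ge\epsilon^{-3}$. Draw independent uniform permutations $\sigma_1,\dots,\sigma_K$, and let $\mathsf p_K$ be the fraction of them with $T(z_{\sigma_j})\ge T(z)$. By Chebyshev's inequality, $|\mathsf p_K-\mathsf p|>\epsilon$ has probability at most $\epsilon$ in either experiment.

Fix $\mathbf Z$ and the permutations. Each summand of $T(z)-T(z_{\sigma_j})$ depends on at most $DaJ$ bits. This difference is therefore a polynomial of degree at most $DaJ$ in the bits. The event $\{\mathsf p_K\le\alpha+\epsilon\}$ is determined by which of these $K$ polynomials are positive.

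Apply Proposition 3, average over $\mathbf Z$ and the permutations, and use (9):
$$\begin{aligned}\mathbb P_1(\mathsf p\le\alpha)&\le\mathbb P_1(\mathsf p_K\le\alpha+\epsilon)+\epsilon\\&\le\mathbb P_0(\mathsf p_K\le\alpha+\epsilon)+2\epsilon+o(1)\\&\le\mathbb P_0(\mathsf p\le\alpha+2\epsilon)+3\epsilon+o(1)\\&\le\alpha+5\epsilon+o(1).\end{aligned}$$
The last line uses exchangeability under $\mathbb P_0$. Let $\epsilon\to0$.

**Part (b).** The unlabelled data $\mathbf Z=(z_i)$ are i.i.d. $\mathcal N(0,I_d)$ and independent of $U$. Given $(\mathbf Z,U)$, the labels are independent with means $(L_P-1)(U_r^\top z_i)$, and $|L_P-1|\le1$. Take the labels as the bits, with one bit per cell. Then (9) follows as above. Each difference between the statistic and a permuted copy has degree at most $D$ in the bits, and uniform labels are exchangeable given $\mathbf Z$. The final argument of part (a) applies unchanged.

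**Part (c).** Let $\Lambda$ be the likelihood ratio of the whole sample, averaged over $U$, with respect to i.i.d. $\mathcal N(0,I_d)$ data. By (8), there is a constant $C'$ with $\mathbb E_0\Lambda^2\le\mathbb E\exp(C'nR^\ell)$. This tends to 1, because $\ell\le2$, $nd^{-\ell/2}\to0$ and $\sqrt d\,R$ is uniformly sub-Gaussian. The total variation distance between the two laws therefore tends to zero. □

## G Proof of Corollary 5

Regard each pair $(x_i,y_i)$ as one observation in $\mathbb R^{2d}$. The matrix $U_r$ is now block diagonal with two independent Haar blocks. So $\sqrt d\,R$ is still uniformly sub-Gaussian, and (8) and (9) still hold.

HSIC and squared distance covariance are linear combinations of terms $k(x_i,x_j)\,l(y_{i'},y_{j'})$. They have arity 4, also after the $y$'s are permuted. The denominator of distance correlation is permutation invariant and does not affect the test. Under $\mathbb P_0$ the $x$'s are independent of the $y$'s, so the p-value is valid. The proof of Theorem 3(a) now gives the first claim.

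For the second claim, split the data into three equal parts. Keep the pairs of the first part. Match the $x$'s of the second part with the $y$'s of the third. This gives independent samples from the joint law and from the product of its marginals. Under independence the two laws coincide, so their MMD permutation test has level $\alpha$. Under our alternative they form a rotated fair alternative of order $\ell$ in dimension $2d$, and Theorem 2 applies with $\eta=\infty$. □
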